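# Finding Locally Optimal Strategies in Polytree-Shaped Limited Memory Influence Diagrams with Binary Variables is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limited memory influence diagrams are hard to solve, and the usual remedy is to settle for a strategy that no change of a single policy improves. It is natural to ask whether this weaker goal can be reached efficiently in structurally simple diagrams. We show that finding an exactly locally optimal strategy is PLS-complete, and thus as hard as any polynomial local search problem, already in polytree-shaped diagrams with binary variables, multiple value nodes and in-degree at most 13. In the same class, single policy updating can need $2^n-2$ steps from a given start on diagrams of size polynomial in $n$, whatever the order of updates, and predicting its outcome is PSPACE-complete. The results carry over to ternary polytrees with one value node and to binary diagrams of bounded treewidth with one value node. Binary polytrees with one value node are known to be tractable, so relaxing any one of these three conditions makes even local optimization hard.

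*Keywords:* decision theory, influence diagrams, single policy updating, local search, computational complexity.

## 1. Introduction

Lauritzen and Nilsson introduced limited memory influence diagrams (limids) together with an algorithm, *single policy updating* (SPU), which revises one policy at a time until no revision is profitable [1]. The outcome is a *locally optimal* strategy. When decisions belong to different members of a team, this is a strategy from which no member wishes to deviate alone. Local search remains a standard way of solving limids [2, 3], and of finding maximum a posteriori (MAP) configurations in Bayesian networks [4].

The complexity of finding *globally* optimal strategies was classified by Mauá, de Campos and Zaffalon [5, 6]. Polytree-shaped limids with binary variables and one value node are solved in polynomial time by the 2U algorithm [7]. The problem becomes NP-hard once ternary variables, loops or an unbounded number of value nodes are allowed. This hardness is mild: with bounded treewidth and cardinality there is a fully polynomial-time approximation scheme for nonnegative utilities [8]. One might therefore expect local optima of such diagrams to be easy to find.

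Existing results do not decide the matter. The relevant complexity class is PLS [9]. Local optimization of arbitrary limids is PLS-hard because they can express weighted maximum cut [10], but that argument needs unbounded treewidth. In valued constraint networks of bounded treewidth, local search can be slow [11], yet dynamic programming finds an optimum anyway. On Boolean constraint trees, every improving sequence has at most quadratic length [12]. For limids, Mauá and Cozman showed that finding one improvement in a neighborhood of radius $k$ is W[1]-hard [3]. Their result concerns the cost of a single step, which is polynomial for SPU on polytrees.

We show that local optimization is PLS-complete on each of the three sides of the tractable class (Table 1). Thus, unless every problem in PLS is solvable in polynomial time, no polynomial-time algorithm of any kind finds a fixed point of SPU in these diagrams. We also prove an unconditional lower bound on the length of all runs of SPU from a given start, and show that predicting its outcome is PSPACE-complete.

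Table 1: Complexity of strategy selection in limids whose treewidth is bounded by a suitable constant. The PLS-completeness results are new. The other entries follow from [5, 6].

| topology | value nodes | max cardinality | global optimum | local optimum |
|---|---|---|---|---|
| polytree | one | two | P | P |
| polytree | unbounded | two | NP-hard | **PLS-complete** |
| polytree | one | three | NP-hard | **PLS-complete** |
| loopy | one | two | NP-hard | **PLS-complete** |

The main obstacle is that an arc of a binary polytree carries a single number. If we cut an arc, the expected utility takes the form $C(\delta')+C'(\delta'')+p(\delta')g(\delta'')$, where $\delta'$ and $\delta''$ are the decisions on the two sides. The classical reductions of Krentel [13] and of Schäffer and Yannakakis [10] use two copies of a circuit, and let control variables release one copy while it is being rewritten. In a binary polytree, the copies cannot exchange their bits along separate wires, and no variable on one side can switch off a penalty that is internal to the other.

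We overcome this in three steps. Section 3 builds high-precision numbers that local search can move in small increments. Section 4 builds a branch that evaluates a circuit on such a number while exerting almost no force on it. Section 5 assembles the reduction, and Section 6 treats the other classes.

Besides the two-copy scheme, we borrow the reflected Gray code, the expansion of the square in tent maps [14], the evaluation of circuits by superincreasing knapsacks [15], and the use of quadratic penalties to transmit derivatives through a computation [16].

## 2. Limited Memory Influence Diagrams

We begin with a small example.

> Two crews decide separately whether to service two components, at a cost of 1 each. The plant earns 3 if both components are serviced. If neither crew acts, neither gains by acting alone. This strategy is locally optimal, although servicing both components is better.

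A limid is a directed acyclic graph over state, action and value variables. Each state variable has a table of probabilities conditional on its parents. Each value variable is a leaf, with a table giving a utility for every configuration of its parents. All numbers are rational. The limid is *polytree-shaped* if its underlying undirected graph is a tree.

Arcs into action nodes of a polytree do not affect the maximum expected utility [6], and throughout we consider diagrams without such arcs. A strategy $\delta$ is then an assignment of values to the action variables. Its *payoff* $U(\delta)$ is the expected sum of the value variables. A *move* changes one action variable, and $\delta$ is *locally optimal* if no move increases $U$. SPU performs improving moves, chosen by some rule, until none is left. Binary variables take the values $\pm1$.

### 2.1. Polynomial Local Search

A local search problem is in PLS if its solutions have polynomial length and one can, in polynomial time, produce a solution, recognize and evaluate solutions, and find a better neighbor when one exists [9]. A PLS-reduction maps instances to instances, and local optima of the new instance back to local optima of the old one, both in polynomial time. Our problem is in PLS for polytrees and for diagrams of bounded treewidth, because $U(\delta)$ can be computed by variable elimination.

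We reduce from the following PLS-complete problem, known as ITER [17, 18].

> Let $N=2^n\ge2$. A circuit computes a map $S$ on $\{0,\dots,N-1\}$ with $S(x)\ge x$ for all $x$ and $S(0)>0$. Call $x$ *live* if $S(x)>x$. Find a live $x$ such that $S(x)$ is not live.

The condition $S(x)\ge x$ can be enforced by taking a maximum. Join live nodes $x$ and $x'$ by an edge when $x'=S(x)$. This gives a forest, the *successor forest*, in which every tree contains exactly one solution.

## 3. Registers

A *register* is a chain with action variables $D_1,\dots,D_m$ and state variables $Y_0,\dots,Y_m$, where $m\ge2$. The variable $Y_0$ is a fair coin. For $k\ge1$, the variable $Y_k$ equals $D_k$ if $Y_{k-1}=1$, and is a fresh fair coin otherwise. The means $t_k=E[Y_k]$ satisfy

$$t_0=0,\qquad t_k=D_k\,(1+t_{k-1})/2. \tag{1}$$

A register has a midpoint $c$, which is zero unless stated otherwise, and a radius $R$. Its *value* is $y=c+Rt_m$, and its *half-step* is $h=R2^{-m}$.

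**Lemma 1.** *The settings of a register correspond bijectively to the values $c+jh$ with $j$ odd and $|j|<2^m$. Consecutive values are one move apart. The square $y^2$ is an affine function of $t_0,\dots,t_m$. If $c=0$, then $|y|=R(1+t_{m-1})/2$.*

PROOF. By induction on $k\ge1$, the mean $t_k$ ranges bijectively over the odd multiples of $2^{-k}$ in $(-1,1)$. Consecutive values of equal sign come from consecutive values of $t_{k-1}$, and the values $\pm2^{-k}$ differ only in $D_k$. Equation (1) gives the formula for $|y|$. It also gives $t_k^2=(1+2t_{k-1}+t_{k-1}^2)/4$, whence $t_m^2=\sum_{k<m}4^{k-m}(1+2t_k)$. □

Value nodes with one parent can therefore add any rational combination of $y$, $y^2$ and (for $c=0$) $|y|$ to the payoff.

A *switch* is an action variable outside all registers. A *coupling* is a multilinear polynomial in switches and in one quantity, $y$ or $|y|$, from each of several registers. Different registers are stochastically independent, so a coupling is the expectation of a single value node, with one parent for each register or switch involved. If the couplings join the registers and switches in a tree, the resulting limid is a binary polytree whose probabilities are all $0$, $1/2$ or $1$. From now on we describe diagrams by their payoff formulas.

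The *force* on a register is the partial derivative of the payoff formula with respect to its value.

**Lemma 2.** *Suppose that, as a function of $y$ alone, the payoff is $ay+w|y|-\kappa y^2/2$ plus a constant, where $\kappa\ge0$, and $c=0$ if $w\neq0$. Suppose that no move in the register is improving, and let $f$ be the force. Then:*

*(a) $f\le\kappa h$, unless $y$ is the largest value, or $w\ne0$ and $y=-h$;*

*(b) $f\ge-\kappa h$, unless $y$ is the smallest value, or $w\ne0$ and $y=h$;*

*(c) if $c=0$ and $y=\pm h$, then $ay\ge0$.*

PROOF. Outside the excluded cases, the step to $y\pm2h$ is a move with gain $2h(\pm f-\kappa h)$. In case (c), the step to $-y$ is a move with gain $-2ay$. □

All registers will have the same length $m$, which is chosen last. Below, $h$ denotes the largest half-step in the diagram. A polynomial $m$ makes $h$ smaller than any prescribed positive rational of polynomial bit length.

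## 4. Evaluating Functions Along a Branch

A *pattern* consists of a rational offset $a_0$ and positive rationals $a_1,\dots,a_L,r$ such that

$$a_k\ge a_{k+1}+\dots+a_L+2r\qquad(k=1,\dots,L). \tag{2}$$

Its *centers* are the numbers $p(\tau)=a_0+\sum_k\tau_ka_k$ with $\tau\in\{\pm1\}^L$. Distinct centers are at least $4r$ apart. A center is *positive* if $\tau_L=1$. Lemma 13 in the appendix shows that the centers can encode the graph of any function computed by a circuit.

A *profile* is a continuous piecewise linear function $q$ that has rational parameters and at most three breakpoints, and vanishes outside $[-r,r]$. We place a copy of it at every center by defining

$$q^*(u)=\tau_L\,q\big(\tau_L(u-p(\tau))\big)\quad\text{if }|u-p(\tau)|\le r,$$

and $q^*(u)=0$ elsewhere.

In this section, $u$ is an affine function of registers that already exist, with $|u|\le\bar u$, and $0<\eta<1/2$ is a rational tolerance. The constructions take polynomial time, and their properties hold for all $m$ above a polynomial bound.

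The first construction exerts the force $q^*(u)$ on $u$, although $q^*$ may have exponentially many pieces.

**Lemma 3.** *Given a pattern and a profile $q$, one can construct new registers and a payoff term $\Pi$ with the following properties. The new registers are joined in a tree by pairwise couplings, and only one of them is coupled to $u$.*

*(a) If no move in the new registers increases $\Pi$, then $|\partial\Pi/\partial u-q^*(u)|\le\eta$.*

*(b) There is an antiderivative $\Phi$ of $q^*$ such that $\Pi\le\Phi(u)+\eta$ always holds. Given $u$, a setting with $\Pi\ge\Phi(u)-\eta$ can be computed in polynomial time.*

PROOF. Let $R_0=\bar u+|a_0|+a_1+2$. Take registers $y_1,\dots,y_{L+1}$, where $y_k$ has radius $2^kR_0$, and give them the targets

$$A_1=u-a_0,\qquad A_{k+1}=|y_k|-a_k.$$

If all targets were met, $y_k$ would equal $\rho_k(u)$, where $\rho_1(u)=u-a_0$ and $\rho_{k+1}(u)=|\rho_k(u)|-a_k$. Write $\rho=\rho_{L+1}$ and $y=y_{L+1}$.

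Let $\Lambda$ be one plus the largest absolute slope of $q$, and let $\|q\|=\max|q|$. Split the range of $y$ into at most four intervals $I_j$ on which $q$ is affine. Let $\lambda_j\in(0,2\Lambda]$ be $\Lambda$ plus the slope on $I_j$, and let $\pi_j(y)$ be the point of $I_j$ nearest to $y$. Comparing slopes shows that, for a rational constant $c_0$,

$$q(y)=c_0-\Lambda y+\sum_j\lambda_j\pi_j(y).$$

Take a register $x_j$ with the midpoint and radius of each $I_j$, and put

$$\Pi=-\frac M2\sum_{k=1}^{L+1}(y_k-A_k)^2+\Big[c_0y-\frac\Lambda2y^2+\sum_j\lambda_j\Big(yx_j-\frac{x_j^2}2\Big)\Big].$$

The couplings among the new registers are multiples of $|y_k|\,y_{k+1}$ and $yx_j$, and they form a tree.

Define $\zeta=(L+1)(\|q\|+1)/M$ and $\theta=(2M+9\Lambda)h$. Choose $M>\|q\|+1$ such that

$$\zeta\le r/4,\qquad \Lambda\zeta\le\eta/2,\qquad (L+1)\|q\|^2/(2M)\le\eta.$$

Then require $h<\min\{1,r/4\}$ and $(L+1)\theta\le\eta/2$.

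(a) Let $F_k=M(y_k-A_k)$ for $k\le L+1$, and $F_{L+2}=q(y)$. Then $\partial\Pi/\partial u=F_1$. For $k\le L$, the force on $y_k$ is $-F_k+\operatorname{sign}(y_k)F_{k+1}$, with $\kappa=2M$. Each $x_j$ takes an available value nearest to $y$, so $|x_j-\pi_j(y)|\le h$. Hence the force on $y$ is within $8\Lambda h$ of $-F_{L+1}+F_{L+2}$, with $\kappa=M+\Lambda$.

We show by downward induction on $k$ that

$$|F_k|\le|F_{k+1}|+\theta. \tag{3}$$

Suppose first that $y_k$ has an extreme value. Since $|A_k|\le2^{k-1}R_0$, the number $F_k$ then has the sign of $y_k$ and magnitude at least $M$. Lemma 2, applied to the inward step, and the induction hypothesis give $M\le|F_{k+1}|+\theta\le\|q\|+1$. This is false, so $y_k$ is not extreme.

For $k=L+1$, Lemma 2 now gives $|F_{L+1}-F_{L+2}|\le\theta$. For $k\le L$, if $y_k$ is not one of the two values adjacent to zero, it gives

$$|F_k-\operatorname{sign}(y_k)F_{k+1}|\le\theta. \tag{4}$$

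If $y_k$ is the smallest positive value, Lemma 2(c) gives $A_k\ge0$, so that $F_k\le Mh$, and Lemma 2(a) gives $F_k\ge F_{k+1}-2Mh$. The largest negative value is symmetric. This proves (3).

It follows that $|F_k|\le\|q\|+1$ for all $k$, and therefore $|y_k-\rho_k(u)|\le\zeta$. We distinguish two cases, using Lemma 12 in the appendix.

If $|\rho(u)|>3r/2$, then $q(y)=0=q^*(u)$, and (3) gives $|F_1|\le\eta$.

Otherwise $u$ is within $3r/2$ of a center $p(\tau)$. Then $|\rho_k(u)|\ge r/2$ for all $k\le L$, and the signs of these numbers multiply to $\tau_L$. Each such $y_k$ has the sign of $\rho_k(u)$ and is not adjacent to zero. By (4), $F_1$ is within $(L+1)\theta$ of $\tau_Lq(y)$. This in turn is within $\Lambda\zeta$ of $\tau_Lq(\rho(u))=q^*(u)$.

(b) Let $Q(y)$ be the maximum of the bracket over real $x_j\in I_j$. Then $Q'=q$, and $\Phi=Q\circ\rho$ is an antiderivative of $q^*$ by Lemma 12. Since $|y-\rho(u)|\le\sum_k|y_k-A_k|$, we have

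$$\Pi\le\Phi(u)+\sum_k\Big(\|q\|\,|y_k-A_k|-\frac M2(y_k-A_k)^2\Big)\le\Phi(u)+\eta.$$

For the other bound, successively set each $y_k$ to a value nearest to $A_k$, and each $x_j$ to a value nearest to $\pi_j(y)$. Every rounding error is at most $h$. The loss relative to $\Phi(u)$ is thus at most $h$ times a number of polynomial bit length that does not depend on $m$, and we require this loss to be at most $\eta$. □

We next turn this force into a number that a switch can use or ignore. Let

$$\beta(t)=\tfrac12\max\{0,r-|t|\},\qquad b=\beta^*.$$

The function $b$ has a tent of height $r/2$ at every positive center and is nonpositive elsewhere. Its slopes are $0$ and $\pm1/2$. We combine two copies of the previous construction into the Fenchel–Young gap of the increasing map $u\mapsto u+b(u)$. Their forces then cancel along the graph of that map.

**Lemma 4.** *Given a pattern and a rational $K\ge1$, one can construct a register $y$, further registers, and a payoff term $\Omega$ such that the following hold for $v=y-u$.*

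*(a) Let $0\le s\le K$. If no move in the new registers increases $\Omega+sv$, then*

$$|v-b(u)|\le\frac{3s/2+3\eta}{K},\qquad\Big|\frac{\partial(\Omega+sv)}{\partial u}-K\big(b(u+s/K)-b(u)\big)\Big|\le4\eta.$$

*(b) There is a constant $c$ such that $\Omega\le c+2\eta-K(v-b(u))^2/3$ always holds. Given $u$, a setting with $|v-b(u)|\le h$ and $\Omega\ge c-3\eta$ can be computed in polynomial time.*

PROOF. The map $\varphi(u)=u+b(u)$ has slopes in $[1/2,3/2]$. It maps the interval of radius $r$ around each center onto itself and fixes all other points. Its inverse is $\psi(y)=y+\tilde\beta^*(y)$, where $\tilde\beta$ is the profile for which $t\mapsto t+\tilde\beta(t)$ inverts $t\mapsto t+\beta(t)$.

Let $y$ have radius $\bar u+r+3$. Apply Lemma 3 to the input $u$ with profile $-K\beta$, and to the input $y$ with profile $-K\tilde\beta$. Call the resulting terms $\Pi_1$ and $\Pi_2$, and put

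$$\Omega=-\frac K2(y-u)^2+\Pi_1+\Pi_2.$$

We require $Kh^2\le\eta$, and $\kappa h\le\eta$ for the register $y$.

(a) By Lemma 3(a), the force on $y$ is within $\eta$ of $K(u+s/K-\psi(y))$. At an extreme value of $y$ it would point inward with magnitude at least $K-\eta>\eta$, contrary to Lemma 2. Hence $y$ is not extreme, and $|u+s/K-\psi(y)|\le2\eta/K$. This gives

$$|y-\varphi(u+s/K)|\le3\eta/K,$$

and the first inequality follows. The derivative with respect to $u$ is within $\eta$ of $K(y-u-b(u))-s$. Substituting the estimate for $y$ gives the second inequality.

(b) Let $\Gamma(u,y)=-K(y-u)^2/2+\Phi_1(u)+\Phi_2(y)$, with the antiderivatives from Lemma 3(b). Its partial derivatives are $K(y-\varphi(u))$ and $K(u-\psi(y))$. Both vanish on the curve $y=\varphi(u)$, so $\Gamma$ equals a constant $c$ there. The slopes of $\psi$ lie in $[2/3,2]$. Integrating in $y$ therefore gives, for $\Delta=y-\varphi(u)=v-b(u)$,

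$$c-K\Delta^2\le\Gamma\le c-K\Delta^2/3.$$

Both claims follow from Lemma 3(b), the second after rounding $\varphi(u)$ to a value of $y$. □

We call this construction a *reader* with input $u$ and output $v$. When its output is not used ($s=0$), a reader at a local optimum exerts a force of at most $4\eta$ on its input.

## 5. Local Optimization in Polytree-Shaped Limids with Binary Variables is PLS-Complete

Consider an instance $S$ of ITER, and let $W=128N^2$. Define $f(x)=S(x)$ if $x$ is live, and $f(x)=2W$ otherwise. Lemma 13 provides numbers $\varepsilon$ and $r=\varepsilon W\le2^{-10}$, and two patterns with this $r$.

- In the *integer pattern*, the positive centers are $0,\dots,N-1$.
- In the *successor pattern*, $x+\varepsilon f(x)$ is a positive center for each $x\in\{0,\dots,N-1\}$, and no other center lies within distance $r$ of $x$.

We fix the constants

$$w_0=8N,\qquad w_1=16NW,\qquad\bar s=\frac{4w_1}r,\qquad\mu=\frac1{64N^2},$$

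$$K=\frac{256\,\bar s^2}\varepsilon,\qquad\omega=\frac{\bar s}K,\qquad\eta=\frac{\mu\omega}{17}.$$

The diagram has two main registers $z_1,z_2$ of radius $2N$. For $i\in\{1,2\}$, we always write $j$ for the other index. Each index $i$ has two readers:

- a reader of the integer pattern, with input $z_i$;
- a reader of the successor pattern, with input $u_i=z_i+\varepsilon z_j$.

Let $P_i$ and $T_i$ be their respective outputs multiplied by $2/r$.

There are three switches $B,C,C'$. The *active side* is $i=1$ if $C=1$, and $i=2$ otherwise. The *mode* is $d=0$ if $C'=C$, and $d=1$ otherwise. Thus a move of $C'$ changes only the mode, while a move of $C$ changes both the side and the mode. Put

$$H=\begin{cases}z_i+d/2-w_d\,(3-2P_i-T_i)&\text{if }B=1,\\ -1-d&\text{if }B=-1.\end{cases}$$

The payoff of the diagram is

$$U=H-\frac\mu2(z_1^2+z_2^2)+\sum\Omega, \tag{5}$$

where the sum is over the four readers. We take $m$ large enough that Lemma 4 applies, $h\le\omega$, and $\kappa h\le\eta$ for $z_1$ and $z_2$.

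To see that the diagram is a polytree, collect into one value node all multilinear terms among the following:

- the three switches;
- the registers $z_1$ and $z_2$;
- the four registers $y$ of the readers;
- the first registers of the four terms $\Pi_1$.

This node has 13 parents. The remaining registers hang from these in disjoint trees of pairwise couplings. All numbers have polynomial bit length, and the diagram is built in polynomial time.

The rationale is as follows. The active register is held at a live node $x$, while the other register travels to $S(x)$. In mode 0 the traveling register is pulled gently, and the readers of its own side do not obstruct it. When it arrives, entering mode 1 becomes profitable. If $S(x)$ is live, exchanging the roles of the registers then becomes profitable too. A strategy that encodes no live node is improved by setting $B=-1$, which sends both registers back to zero.

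Let $\tilde H$ be obtained from $H$ by replacing every reader output $v$ with its ideal value $b(u)$. It depends only on $z_1,z_2$ and the switches. If $B=1$, $z_i=x$ is live and $z_j=x'\in[0,N)$, then

$$\tilde H=x+d/2-w_d\,|x'-S(x)|/W. \tag{6}$$

For $d=0$ this is at least $x-1/16$.

At most two reader outputs have nonzero coefficients in $H$, and these coefficients lie in $[0,\bar s]$. Also, $\tilde H$ is $2\bar s$-Lipschitz in $(z_1,z_2)$ for the maximum norm. Suppose that $|v-b(u)|\le2\omega$ for all readers, and that $(z_1,z_2)$ is within $2\omega/\varepsilon$ of a point $(x_1,x_2)$ in that norm. Then, for every setting of the switches,

$$|H-\tilde H(x_1,x_2)|\le4\bar s\omega+4\bar s\omega/\varepsilon\le1/32. \tag{7}$$

The next lemma shows that strategies for which $\tilde H$ is not too small encode live nodes.

**Lemma 5.** *Suppose that $B=1$ and $\tilde H\ge-3$, and let $i$ be the active side. Then there is a live $x$ with*

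$$|z_i-x|\le r/4,\qquad|u_i-x-\varepsilon S(x)|\le r/2.$$

*If $d=1$, then also $|z_j-S(x)|\le1/4$.*

PROOF. Let $P,T\le1$ be the ideal values of $P_i,T_i$, and let $\ell=2(1-P)+(1-T)$. Then $w_d\ell\le2N+7/2\le4N$, so $\ell\le1/2$. Hence $z_i$ is within $r/4$ of some $x\in\{0,\dots,N-1\}$, and $u_i$ is within $r/2$ of a positive center $p$ of the successor pattern.

It follows that $|p-x|\le3r/4+2N\varepsilon\le r$. Therefore $p=x+\varepsilon f(x)$ and $f(x)\le W$, so $x$ is live. Finally,

$$\ell=\frac{2|z_i-x|+|u_i-p|}r\ge\frac{|z_j-S(x)|}W,$$

and $\ell\le1/(4W)$ when $d=1$. □

We call this $x$ the *node* of the strategy.

**Proposition 6.** *Every locally optimal strategy has a node, and this node solves the instance of ITER.*

PROOF. By Lemma 4(a), every reader satisfies $|v-b(u)|\le2\omega$. Consider a reader whose output has coefficient $s$ in $H$. Its total contribution to the force on its input is within $4\eta$ of $K(b(u+s/K)-b(u))$. This quantity has magnitude at most $s/2$. If $u$ is at distance more than $\omega$ and at most $r/2$ from a positive center, it has magnitude exactly $s/2$ and points toward that center.

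The errors of the four readers add up to at most $16\eta$. By Lemma 2, a force of more than $\eta$ on $z_1$ or $z_2$ yields an improving move, provided that the register has room to move in that direction.

Suppose first that $B=-1$. Then $d=0$, since otherwise moving $C'$ gains 1. All coefficients $s$ vanish, so $\mu|z_k|\le17\eta$ for $k=1,2$, that is, $|z_k|\le\omega$. As node 0 is live, (6) and (7) show that moving $B$ raises $H$ from $-1$ to at least $-3/32$. This contradicts local optimality.

Hence $B=1$. Since moving $B$ is not improving, $H\ge-2$, and so $\tilde H\ge-3$. Let $x$ be the node given by Lemma 5, and put $p=x+\varepsilon S(x)$.

Suppose that $|z_i-x|>\omega$. The integer reader then pushes $z_i$ toward $x$ with force $2w_d/r$. The successor reader contributes at most $w_d/r$, and the other terms at most $2+16\eta$. As $w_d/r>3$, there is an improving move. Therefore $|z_i-x|\le\omega$.

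Suppose next that $|u_i-p|>\omega$. Then $z_j-S(x)$ has the sign of $u_i-p$. The successor reader pushes $z_j$ toward $S(x)$ with force

$$\varepsilon w_d/r=w_d/W\ge1/(16N).$$

The other terms contribute at most $1/(32N)+16\eta$, so again there is an improving move. Therefore $|u_i-p|\le\omega$, and $|z_j-S(x)|\le2\omega/\varepsilon$.

We may now apply (7) at the point where $z_i=x$ and $z_j=S(x)$. If $d=0$, moving $C'$ raises the ideal value from $x$ to $x+1/2$, and so it is improving. Thus $d=1$. If $S(x)$ were live, moving $C$ would raise the ideal value from $x+1/2$ to at least $S(x)-1/16\ge x+15/16$, and would be improving as well. Hence $S(x)$ is not live. □

We arrive at the main result.

**Theorem 7.** *Finding a locally optimal strategy in a polytree-shaped limid with binary variables is PLS-complete. This holds even if all probabilities belong to $\{0,1/2,1\}$, one value node has 13 parents, and every other node has at most two.*

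PROOF. Membership was noted in Section 2.1. The diagram with payoff (5) has the stated form and is built in polynomial time. By Proposition 6, rounding the active register of any locally optimal strategy solves the instance of ITER. □

A strategy that cannot be improved by changing up to $k$ policies is in particular locally optimal. The theorem therefore also holds for the neighborhoods of any fixed radius $k$ considered in [3].

### 5.1. The Runs of Single Policy Updating

Theorem 7 concerns all algorithms. For SPU itself we can say more, because its runs must traverse the successor forest edge by edge.

Let $\delta_0$ be the strategy with $B=C=C'=1$, with $z_1$ and $z_2$ at their smallest positive value, and with the readers set as in Lemma 4(b).

**Proposition 8.** *Consider a sequence of moves from $\delta_0$ along which the payoff never falls below $U(\delta_0)$. Every strategy in the sequence has a node, and the first node is 0. Each move of $C$ takes the node along one edge of the successor forest. All other moves leave it unchanged.*

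PROOF. Let $c$ be the sum of the four constants from Lemma 4(b). By (6) and (7),

$$U(\delta_0)-c\ge-\tfrac1{16}-\tfrac1{32}-\mu h^2-12\eta\ge-\tfrac18.$$

For an arbitrary strategy, write $\Delta=v-b(u)$ for each reader. Using Lemma 4(b) and the inequality $\bar s|\Delta|-K\Delta^2/6\le3\bar s^2/(2K)$, we get

$$U-c\le\tilde H+8\eta+\sum\Big(\bar s|\Delta|-\frac K3\Delta^2\Big)\le\tilde H+\frac18-\frac K6\sum\Delta^2.$$

Hence $\tilde H\ge-1/4+(K/6)\sum\Delta^2$ throughout the sequence. In particular $B=1$ throughout, and Lemma 5 provides a node, which is 0 for $\delta_0$. Since $\tilde H\le2N+1/2$, our choice of $K$ also gives $|\Delta|\le1/16$ for every reader.

A move in the active register $z_i$ does not change the register $y$ of its integer reader. It therefore changes $\varphi(z_i)=y-\Delta$ by at most $1/8$, and $z_i$ by at most $1/4$. So it preserves the node. Moves in other registers and moves of $C'$ change neither the active side nor its register.

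Finally, consider a move of $C$. Of the two strategies it connects, one has mode 1, side $i$ and some node $x$. The other has side $j$ and some node $x'$. Lemma 5 gives $|z_j-S(x)|\le1/4$ and $|z_j-x'|\le r/4$, whence $x'=S(x)$. □

**Theorem 9.** *The following hold for the class of diagrams in Theorem 7.*

*(a) For every $n$ there are a diagram of size polynomial in $n$ and an initial strategy from which every run of SPU makes at least $2^n-2$ moves.*

*(b) Fix any polynomial-time rule for choosing improving moves. Given a diagram, an initial strategy and an action variable, it is PSPACE-complete to decide whether that variable equals 1 when SPU stops.*

PROOF. By Propositions 6 and 8, a run from $\delta_0$ traces a walk from 0 to the unique solution in the tree of 0, with one edge for each move of $C$.

For (a), take $S(x)=\min\{x+1,N-1\}$. The solution is at distance $N-2$ from 0.

For (b), simulation gives membership in PSPACE. For hardness, consider a polynomial-space machine that always halts, together with an input. Encode its configurations with $k\ge1$ bits, so that the initial one is 0, and let halting configurations be their own successors. Encode a time $t$ and a configuration $\sigma$ as the node $t2^k+\sigma$, with $N=2^{2k+2}$. Let this node be live if $t<2^k$, or if $t=2^k$ and $\sigma$ is accepting. On live nodes, $S$ advances both the time and the configuration.

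The solution in the tree of 0 is at distance $2^k$ if the machine accepts, and $2^k-1$ otherwise. All walks between two vertices of a tree have lengths of the same parity. Hence $C=1$ at the end of the run if and only if the machine accepts. □

## 6. Other Classes of Diagrams

We now obtain the remaining rows of Table 1. We also show that the hardness does not depend on large numbers in the input.

**Corollary 10.** *Finding a locally optimal strategy is PLS-complete, and Theorem 9 holds, in each of the following classes:*

*(a) polytree-shaped limids with one value node, variables of cardinality at most three, and in-degree at most 13;*

*(b) limids with one value node, binary variables, and treewidth bounded by a suitable constant;*

*(c) polytree-shaped limids with binary variables whose tables all come from a suitable fixed finite set.*

PROOF. In each case we transform the diagram of Section 5, keeping its action variables and preserving its payoff up to a positive factor.

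(a) Root the underlying tree at the value node with 13 parents. Every other node has fewer than 13 neighbors. Summarize the subtree of each non-root node $X$ by a pair of numbers, as follows.

- If the arc joining the subtree to the rest points outward, take the expected utility of the subtree and the mean of $X$.
- If it points inward, the expected utility of the subtree is affine in the mean of the outside parent. Take its intercept and slope.

The mean of $X$ is multilinear in the means of its parents in the diagram. The utility of its subtree is the sum of the first components of the pairs immediately below $X$, plus the mean of $X$ times a factor. This factor is the sum of the slopes among those pairs, or 1 if $X$ is a value node. Thus the pair of $X$ is given by a map $\Theta_X$ that is affine in each pair immediately below it. For an action node, $\Theta_X$ also depends on the action. At the root, a map of the same kind gives $U$.

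Working upward, replace each non-root node $X$ by a ternary variable $Z_X$ whose values are the points

$$(-L_X,-L_X),\qquad(3L_X,-L_X),\qquad(-L_X,3L_X).$$

Its parents are the ternary variables immediately below it, together with the action variable if $X$ is one. Choose a positive integer $L_X$ that bounds the coordinates of $\Theta_X$ in absolute value at all configurations of these parents. As conditional probabilities, use the barycentric coordinates of $\Theta_X$ in this triangle.

By independence and induction, $E[Z_X]$ is the pair of $X$. The root becomes the only value node. The bit length of $L_X$ exceeds the sum of those immediately below it by at most a fixed polynomial, so the transformation is polynomial.

(b) In the diagram from (a), replace each ternary variable by two binary variables that encode it, with the first being a parent of the second. The treewidth remains bounded.

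(c) Write each value table as a multilinear polynomial in its parents. Scale the payoff so that all coefficients are dyadic rationals in $(-1,1)$. By (1), each such number is the mean of the last variable of a short chain in which the actions are replaced by constants. Replace every coefficient by a new parent with this mean. The diagram remains a polytree, its in-degree remains bounded, and only finitely many different tables can occur. □

In the MAP problem, a Bayesian network, evidence and a set of MAP variables are given, and the other variables are summed out. An assignment is locally optimal if changing one MAP variable does not increase its posterior probability [4].

**Corollary 11.** *Finding a locally optimal MAP assignment is PLS-complete in polytree-shaped Bayesian networks with binary variables and in-degree at most 13.*

PROOF. Membership follows from polynomial-time inference in polytrees. For hardness, turn the actions in the diagram of Section 5 into MAP variables with uniform priors. In the manner of Cooper [19], turn each value node $V$ into an observed leaf with likelihood $(1+\theta V)/2$, where $\theta>0$ is small.

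Let $A\ge1$ bound $\sum_V\max|V|$. For $\theta A<1$, the posterior probability of $\delta$ is proportional to $E[\prod_V(1+\theta V)]$, which is within $\theta^2A^2$ of $1+\theta U(\delta)$. All payoffs are multiples of $1/D$ for an efficiently computable integer $D$. If $\theta<1/(2DA^2)$, every move that increases $U$ also increases the posterior probability. A locally optimal assignment is then a locally optimal strategy. □

## 7. Conclusion

Local search is commonly used to avoid the intractability of limited memory influence diagrams. We showed that, in the worst case, it does not do so even on polytrees with binary variables and bounded in-degree. Finding a locally optimal strategy is PLS-complete, all runs of single policy updating from a given start can be superpolynomially long, and their outcome is PSPACE-complete to predict. The tractable class of binary polytrees with one value node therefore marks the same boundary in Table 1 for local optimization as it does for global optimization.

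These results concern exact local optimality, and they rely on exponentially small improvements. If a move is accepted only when it gains a fraction $\epsilon$ of the range of the payoff, any run stops within $1/\epsilon$ moves. We have not determined whether hardness persists when every node has at most two parents, nor the complexity of the problem for randomized strategies.

## Appendix A. Supplementary Results

The first result is needed for Lemma 3. Recall that $\rho_1(u)=u-a_0$, $\rho_{k+1}(u)=|\rho_k(u)|-a_k$ and $\rho=\rho_{L+1}$. Put $\tau_0=1$.

**Lemma 12.** *The following hold for every pattern.*

*(a) If $|u-p(\tau)|<2r$, then $\rho(u)=\tau_L(u-p(\tau))$. Moreover, for $k\le L$, the number $\rho_k(u)$ has sign $\tau_{k-1}\tau_k$ and magnitude at least $2r-|u-p(\tau)|$.*

*(b) Every $u$ is within distance $|\rho(u)|$ of a center.*

*(c) If $q$ is a profile and $Q'=q$, then $(Q\circ\rho)'=q^*$.*

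PROOF. Consider the identity

$$\tau_{k-1}\rho_k(u)=u-a_0-\sum_{1\le l<k}\tau_la_l. \tag{A.1}$$

It holds for $k=1$. If it holds for $k$, and $\tau_k$ times its right-hand side is nonnegative, then it holds for $k+1$.

In (a), the right-hand side equals $\tau_ka_k+\sum_{l>k}\tau_la_l+(u-p(\tau))$. By (2), it has sign $\tau_k$ and the stated magnitude. Induction proves (a).

For (b), choose each $\tau_k$ in turn as the sign of the right-hand side of (A.1), with either choice at zero. For $k=L+1$ we obtain $|\rho(u)|=|u-p(\tau)|$.

Claim (c) follows from (a) at points whose distance to some center is less than $2r$. At any other point $|\rho|>r$ in a neighborhood, by (b), so $Q\circ\rho$ is locally constant. □

The second result provides the patterns used in Section 5.

**Lemma 13.** *Let $N=2^n$ and $W$ be powers of two, and let $f:\{0,\dots,N-1\}\to\{0,\dots,4W-1\}$ be computed by a circuit with $G$ NAND gates. Put $\lambda=1/16$, $\varepsilon=\lambda^{G+2}/(4W)$ and $r=\varepsilon W$. One can compute in polynomial time two patterns with this $r$ such that:*

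*(a) the positive centers of the first are $0,\dots,N-1$;*

*(b) for each $x\in\{0,\dots,N-1\}$, the number $x+\varepsilon f(x)$ is a positive center of the second, and no other center lies within distance $r$ of $x$.*

PROOF. We start with (b), reading $+1$ as true. Introduce the following signs, in this order:

- one sign $\xi_k$ for each input bit, for $k=n-1,\dots,0$;
- two signs $\gamma_g,\gamma'_g$ for each gate, in topological order, where $\gamma_g$ stands for the output of gate $g$;
- a last sign $\nu$.

Let $\alpha_g,\alpha'_g$ denote the signs of the two wires entering gate $g$, and let $o_k$ denote the sign of output wire $k$. Define the digits

$$e_g=2\gamma_g+\gamma'_g+\alpha_g+\alpha'_g-1\quad(g\le G),\qquad e_{G+1}=\nu-1.$$

They are even integers of magnitude at most 6. For given $\alpha_g$ and $\alpha'_g$, the equation $e_g=0$ has exactly one solution $(\gamma_g,\gamma'_g)$, and in it $\gamma_g$ is the NAND of the two wires. The pattern is given by the constant term and the coefficients of the affine form

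$$p=\sum_k2^k\,\frac{1+\xi_k}2+\sum_{g=1}^{G+1}\lambda^ge_g+\varepsilon\sum_k2^k\,\frac{1+o_k}2.$$

We check (2). The digits after position $g$ contribute at most $5\lambda^g/15=\lambda^g/3$ to the sum of the coefficients. The outputs contribute at most $\lambda^{G+2}/2$. The coefficient of $\xi_k$ therefore exceeds the sum of all later coefficients by at least $1/2-1/3-\lambda^{G+2}/2$. Gates read only earlier wires, so the corresponding margin for $\gamma_g$ and $\gamma'_g$ is at least $2\lambda^g/3-\lambda^{G+2}/2$. For $\nu$ it is $\lambda^{G+1}$. All these margins are at least $2r$.

The signs that describe the computation on input $x$ make every digit vanish. They give the positive center $x+\varepsilon f(x)$.

Conversely, suppose that $|p-x|\le r$. The second and third sums together have magnitude at most $6/15+\lambda^{G+2}<1/2$, so the first sum equals $x$. If $e_g$ were the first nonzero digit, we would have

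$$|p-x|\ge2\lambda^g-\tfrac6{15}\lambda^g-\lambda^{G+2}>r.$$

Hence all digits vanish, and $p=x+\varepsilon f(x)$.

For (a), use the form $\sum_k2^k(1+\xi_k)/2+\lambda(\nu-1)$. Its margins in (2) are at least $1/16\ge2r$, and its positive centers are $0,\dots,N-1$. □
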